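# On the exponential loss of noise margin in implementations of strongly robust hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baños, Davó and Cánovas introduced strong robustness of a nondeterministic hybrid system as a condition for its deterministic implementations to be robust. We determine how much this condition can guarantee. First, a semialgebraic system is given that is strongly robust at one initial point, although none of its implementations is robust there. We then consider strong robustness on a compact forward invariant set. For locally Lipschitz data, this does make the jumping-first and flowing-first implementations robust. Our main result is that an exponential loss can nevertheless be unavoidable. We construct a system, driven by an aperiodic timer, whose solution set stays within a small tolerance $\varepsilon$ over $J$ jumps under perturbations of order $\varepsilon/J$. For every implementation, the perturbation tolerated at the worst initial point is exponentially small in $J$. A general estimate matches this loss up to a constant factor in the exponent.

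*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is its closed unit ball. $\mathbb R^4$ is identified with the quaternions, $S^3$ is the group of unit quaternions, and $\hat p=p/\|p\|$. The letter $c$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. Hybrid arcs, solutions and $(T,J,\varepsilon)$-closeness are recalled in Appendix A.

## 1. INTRODUCTION

Consider a hybrid system $\mathcal H=(\mathcal C,f,\mathcal D,g)$ in the framework of [2],

$$
\mathcal H:\quad \dot x=f(x),\ \ x\in\mathcal C,\qquad x^+=g(x),\ \ x\in\mathcal D, \tag{1}
$$

with closed sets $\mathcal C,\mathcal D\subset\mathbb R^n$ and continuous maps $f,g$. Where both flowing and jumping are possible, (1) has several solutions, and a device that runs it has to pick one. Baños, Davó and Cánovas [1] call the resulting deterministic system an *implementation*. They show that the usual robustness of (1), by which perturbed solutions are close to nominal ones [2,3], need not pass to any implementation. Their remedy is *strong robustness*, which also asks that each nominal solution be close to a perturbed one. Proposition 4.2 of [1] states that the jumping-first and flowing-first implementations are then robust.

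Two-sided continuity of solution sets has been studied through relaxation [4]. Altın and Sanfelice [5] later gave necessary and sufficient conditions for the closely related property of inner well-posedness. Continuous selections of trajectories were constructed in [6] under transversality assumptions. These results are qualitative. They do not compare the noise tolerated by a solution set with the noise tolerated by its best implementation, and we know of no earlier lower bound on that gap.

We call the largest tolerated perturbation the *margin*, and prove three results.

1. Strong robustness on a set of initial points does not imply that any implementation is robust on it, even if the set is a single point (Proposition 3.2). In particular, Proposition 4.2 of [1] needs a further hypothesis.
2. For each integer $m\ge2$ there is a system with Lipschitz data that is strongly robust on a compact forward invariant set, with margin at least $\varepsilon/(cm(J+1))$ over $J$ jumps. For $\varepsilon\le1/(cm)$ and time horizon $T\ge3J$, every implementation has margin at most $c\varepsilon m^{-\lfloor J/4\rfloor/3}$ on that set (Theorem 3.4).
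3. For locally Lipschitz data on a compact forward invariant set, the conclusion of [1] holds. If the margin of $\mathcal H$ is at least inversely proportional to the horizon, the margins of the two implementations decay at most exponentially (Proposition 4.2).

The second result is the main one. Its proof uses the classical fact that a map of large degree must stretch distances [7,8]. The difficulty is to make every selection of solutions have a large degree while the solution set itself is hardly stretched. This is done with a Lipschitz map from a cube onto $S^3$ that is open at a linear rate, even on the boundary of the cube. Such maps are called Lipschitz quotients [9]. Continuous open maps on manifolds were constructed in great generality by Walsh [10]; we need the linear rate and give a direct construction.

Section 2 defines the margins. Section 3 contains the two examples, and Section 4 contains the positive result.

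## 2. Preliminaries and background

A *perturbation of size* $\delta$ is a triple $e=(e_1,e_2,e_3)$ of maps $\mathbb R_{\ge0}\times\mathbb N\to\delta\mathbb B$, measurable in $t$. Signals that depend only on $t$ are included. As in [1], the perturbed system is

$$
\mathcal H_e:\quad \dot y=f(y+e_1)+e_2,\ \ y+e_1\in\mathcal C,\qquad y^+=g(y+e_1)+e_3,\ \ y+e_1\in\mathcal D. \tag{2}
$$

We call $y+e_1$ the *measured state*.

**Definition 2.1** (Margins) *Let $K\subset\mathcal C\cup\mathcal D$ be compact, with $\mathcal H$ forward complete from $K$. Given $T,J,\varepsilon$ and $\delta>0$, consider the following properties, each required for all $\xi\in K$, all $\xi'\in\xi+\delta\mathbb B$ and all $e$ of size $\delta$.*

- *(O) Every maximal solution to $\mathcal H_e$ from $\xi'$ is $(T,J,\varepsilon)$-close to a solution to $\mathcal H$ from $\xi$.*
- *(I) Every maximal solution to $\mathcal H$ from $\xi$ is $(T,J,\varepsilon)$-close to a solution to $\mathcal H_e$ from $\xi'$.*

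*The margin $\delta_{\rm r}(\mathcal H,K;T,J,\varepsilon)$ is the supremum of the $\delta$ for which (O) holds. The strong margin $\delta_{\rm s}(\mathcal H,K;T,J,\varepsilon)$ is the supremum of those for which both hold. An empty supremum is $0$. The system is robust, or strongly robust, on $K$ if the corresponding margin is positive for all $T$, $J$ and $\varepsilon>0$.*

Property (I) is the additional clause of [1, Def. 4.1]. Property (O) is [1, Def. 2.1], except that there the nominal solution may start anywhere in $K$. We keep it at $\xi$, so that the margin measures the deviation from the intended trajectory. Thus (O) implies the property of [1], and the two coincide when $K$ is a point.

We use the following known result ([3, Cor. 5.5], [2, Prop. 6.34]; see [1, Cor. 2.2]).

**Proposition 2.2** *If $\mathcal C,\mathcal D$ are closed, $f,g$ are continuous, and $\mathcal H$ is forward complete from $\xi$, then $\mathcal H$ is robust on $\{\xi\}$.*

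Closeness will be checked one flow interval at a time.

**Lemma 2.3** *Let $x,y$ be hybrid arcs, $M$-Lipschitz in $t$, with the same number of flow intervals, written $[t_j,t_j+d_j]$ and $[s_j,s_j+d_j']$. Suppose that, for all $j$,*

$$
|d_j-d'_j|\le\eta,\qquad \|x(t_j+t,j)-y(s_j+t,j)\|\le\eta\quad\text{for }0\le t\le\min\{d_j,d'_j\}.
$$

*Then $x$ and $y$ are $(T,J,\varepsilon)$-close for every $T$, $J$ and $\varepsilon>(J+1+M)\eta$.*

**Proof.** Match $(t_j+t,j)$ with $(s_j+\min\{t,d_j'\},j)$. The times differ by at most $(j+1)\eta$ and the states by at most $(1+M)\eta$. The other direction is symmetric. $\Box$

It suffices to apply the lemma to truncations that retain all points with $t\le T$ and $j\le J$.

## 3. Implementations of strongly robust hybrid systems

### 3.1. Implementations

**Definition 3.1** ([1, Def. 3.1]) *A system $\mathcal H^I=(\mathcal C_I,f_I,\mathcal D_I,g_I)$ is an implementation of $\mathcal H$ if $\mathcal C_I\cup\mathcal D_I=\mathcal C\cup\mathcal D$ and, from each point of this set, $\mathcal H^I$ has exactly one maximal solution, which is also a maximal solution to $\mathcal H$.*

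The *jumping-first* and *flowing-first* systems of [1] are

$$
\mathcal H^{\mathcal D}=(\mathcal C\setminus\mathcal D,f,\mathcal D,g),\qquad \mathcal H^{\mathcal C}=(\mathcal C,f,\mathcal D\setminus\mathcal C^*,g).
$$

Here $\mathcal C^*$ consists of the $x\in\mathcal C$ at which $f(x)$ lies in the tangent cone to $\mathcal C$. In particular, $\operatorname{int}\mathcal C\subset\mathcal C^*$.

### 3.2. A simple example

Take the state $(q,\tau,v,w_1,w_2)\in\mathbb R^5$ and the maps

$$
f=(0,1,0,0,0),\qquad g=(q+1,0,\tau,0,0). \tag{3}
$$

Thus $q$ counts jumps, $\tau$ is a timer, and $v$ stores the length of the previous flow interval. Define the open set

$$
V=\{(v,w):\ |w_2-vw_1|<w_1^2\}.
$$

Each of $\mathcal C$ and $\mathcal D$ is the union of the pieces listed below.

| range of $q$ | $\mathcal C$ | $\mathcal D$ |
|---|---|---|
| $q\le3/2$ | $\tau\le2$ | $\tau\ge1$ |
| $3/2\le q\le5/2$ | $\tau\le2$ | $\tau\ge2$, or $\tau\ge1$ and $(v,w)\notin V$ |
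| $5/2\le q\le7/2$ | $\tau\le1$ or $w_1\le\lvert2-v\rvert$ | $\tau\ge1$ and $w_1\ge-\lvert2-v\rvert$ |
| $q\ge7/2$ | all points | no point |

Both sets are closed and semialgebraic, and $\mathcal C\cup\mathcal D=\mathbb R^5$. Implementations exist; $\mathcal H^{\mathcal D}$ is one.

**Proposition 3.2** *This system is strongly robust on $K=\{0\}$, and none of its implementations is robust on $K$.*

**Proof.** *Perturbation-free solutions.* From the origin, $w\equiv0$, so $(v,w)\notin V$. A maximal solution is determined by the lengths of its flow intervals, which are arbitrary subject to $d_0,d_1,d_2\in[1,2]$ and $d_3\in[1,\infty]$. After a fourth jump it flows forever. All these solutions are complete, so Proposition 2.2 gives (O).

*Perturbed solutions.* To prove (I), fix $T,J,\varepsilon$ and a maximal solution $x$. Truncate $x$ as follows. If $d_3>T+1$, cut that interval at length $T+1$. Otherwise cut the next one at length $T+1$. From now on $d_j$ denotes the truncated lengths. Choose $\rho\in(0,1/8]$ and $\delta>0$ with

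$$
5\rho(J+3)<\varepsilon,\qquad \beta:=(2T+19)\delta\le\rho/2.
$$

For $j\le2$, let $d_j'$ be the point of $[1+2\rho,2-2\rho]$ nearest to $d_j$. Consider the two lists of lengths

$$
(d_0'\pm\rho,\ d_1'\mp\rho,\ d_2',\ d_3+2\rho,\ d_4),
$$

omitting $d_4$ if the truncation has no such interval. Given $\xi'\in\delta\mathbb B$ and $e$ of size $\delta$, let $y^\pm$ be the arcs from $\xi'$ with these lengths that obey the equations in (2), disregarding the two sets for the moment.

The arcs last at most $2T+9$ and have at most four jumps. Also, $f$ is constant and $g$ is $1$-Lipschitz in the maximum norm. Hence each coordinate of $y^\pm$ and of $y^\pm+e_1$ is within $\beta$ of its value on the unperturbed arc from $0$ with the same lengths.

Consequently the measured $q$ lies in the intended row of the table, and all inequalities $\tau\le2$ for flowing and $\tau\ge1$ for jumping hold. On the interval $j=3$, the measured state satisfies $|2-v|\ge2\rho-\beta\ge\beta\ge|w_1|$. The only condition left is that the measured $(v,w)$ lie outside $V$ at the third jump.

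The two arcs make their second jumps at the same time, and likewise their third jumps. Since the second jump resets $w$, they have the same measured $w$ at the third. Their measured values $v^\pm$ satisfy

$$
|v^+-v^-|\ge2\rho-2\beta\ge2\beta .
$$

If both $(v^\pm,w)$ were in $V$, then $w_1\ne0$ and $|v^+-v^-|\,|w_1|<2w_1^2$. This would give $|v^+-v^-|<2\beta$. So at least one of $y^\pm$ is a solution to $\mathcal H_e$. Lemma 2.3, with $\eta=5\rho$ and $M=2$, proves (I).

*Robustness analysis.* Let $\mathcal H^I$ be an implementation, and let $x$ be its maximal solution from $0$, with lengths $d_j$. Use $e_3$ to displace $w$ at one jump of $x$, with no other perturbation. Following $x$ up to that jump, and then the solution to $\mathcal H^I$ from the displaced point, gives a complete solution $y$ to $\mathcal H^I_e$. Its second part is a solution to $\mathcal H$. Let $s>0$ be arbitrarily small.

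- If $d_2<2$, put $w=(s,sd_1)$ at the second jump. Then $(v,w)\in V$, so the interval $j=2$ of $y$ has length $2$. It ends $2-d_2$ later than that of $x$.
- If $d_2=2$ and $d_3<\infty$, put $w=(-s,0)$ at the third jump. Since $v=2$, the arc $y$ never jumps again, whereas $x$ does.
- If $d_2=2$ and $d_3=\infty$, put $w=(s,0)$ at the third jump. Then $y$ must jump at $\tau=1$, whereas $x$ never jumps again.

In each case there are $T,J,\varepsilon$, independent of $s$, for which $y$ is close neither to $x$ nor to any truncation of $x$. $\Box$

Proposition 4.2 of [1] also assumes existence and uniqueness of flows. Read literally, that assumption asks that flowing be possible from every point of $\mathcal C$, which excludes the planar example of [1] itself. The proposition fails under this reading too. Take $\mathcal C=\mathbb R^5$ above and delete the third row of $\mathcal D$. The same proof gives strong robustness, if $x$ is cut in its first interval longer than $T+1$ and $d_j'=d_j+2\rho$. The implementation $\mathcal H^{\mathcal D}$ has $d_2=1$ and falls under the first case.

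### 3.3. An aperiodic timer example

The previous system is not strongly robust at the states that its solutions visit later. The next one is strongly robust at all of them, and it has no grazing. It uses the following map, constructed in Appendix B. Let $Q=[1,3]^4$.

**Lemma 3.3** *There are a Lipschitz map $\Phi:Q\to S^3$ and a constant $c_0$ such that, for all $r\in Q$ and $b\in S^3$, some $r'\in Q$ satisfies*

$$
\Phi(r')=b,\qquad \|r'-r\|\le c_0\|b-\Phi(r)\|.
$$

No such map exists onto the circle, since it would lift to a real function on $Q$, and the property would fail where that function is largest.

Fix an integer $m\ge2$. The system $\mathcal H_m$ has state $(q,\tau,u,p)\in\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R^4$, and

$$
f=(0,1,0,0),\qquad \mathcal C=\{\tau\le3\},\qquad \mathcal D=\{\tau\ge1\}. \tag{4}
$$

Let $[q]$ be the integer nearest to $q$, and let $\operatorname{sat}$ project each coordinate onto $[1,3]$. On

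$$
G=\{\operatorname{dist}(q,\{0,1,2,3\})\le1/4,\ \|p\|\ge1/2\}
$$

define the jump map by

$$
\begin{gathered}
q^+=[q]+1 \bmod 4,\qquad \tau^+=0,\qquad u^+=\operatorname{sat}(u_2,u_3,\tau),\\
p^+=\begin{cases}\hat p,&[q]\ne3,\\ \big(\Phi(\operatorname{sat}(u,\tau))\,\hat p\big)^m,&[q]=3.\end{cases}
\end{gathered} \tag{5}
$$

Unit quaternions satisfy $\|a^m-b^m\|\le m\|a-b\|$, so (5) is Lipschitz on $G$ with constant $O(m)$. Let $g$ be any extension to $\mathbb R^9$ with Lipschitz constant $O(m)$, for instance the componentwise McShane extension. Put

$$
K=\{0,1,2,3\}\times[0,3]\times[1,3]^3\times S^3 .
$$

Then $g(G)\subset K\cap\{\tau=0\}$. The systems $\mathcal H_m^{\mathcal D}$ and $\mathcal H_m^{\mathcal C}$ are implementations, which jump when $\tau\ge1$ and $\tau\ge3$ respectively.

**Theorem 3.4** *The compact set $K$ is forward invariant for $\mathcal H_m$, and $\mathcal H_m$ is forward complete from it. There is an absolute constant $c$ such that the following hold for every $m\ge2$.*

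*(a) For all $T$, $J$ and $\varepsilon\le1$,*

$$
\delta_{\rm s}(\mathcal H_m,K;T,J,\varepsilon)\ \ge\ \frac{\varepsilon}{c\,m\,(J+1)} .
$$

*(b) For every implementation $\mathcal H^I$ of $\mathcal H_m$, all $J$, all $T\ge3J$ and all $\varepsilon\le1/(cm)$,*

$$
\delta_{\rm r}(\mathcal H^I,K;T,J,\varepsilon)\ \le\ c\,\varepsilon\,m^{-\lfloor J/4\rfloor/3}.
$$

**Proof.** *Perturbation-free solutions.* Call the value of $\tau$ at the end of a flow interval its *reading*. Maximal solutions from $\xi\in K$ correspond to sequences of readings in $[1,3]$ whose first term is at least $\tau(\xi)$. They are complete and stay in $K$.

Group the flow intervals into *cycles*, each ending with a jump from $q=3$ to $q=0$. Only the first cycle can be incomplete. Let $r_k\in Q$ be the value of $(u,\tau)$ at the end of cycle $k$, and let $p_k$ be the value of $p$ just after it. With $p_0=p(\xi)$,

$$
p_k=\big(\Phi(r_k)\,p_{k-1}\big)^m . \tag{6}
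$$

For $k\ge2$, the vector $r_k$ lists the four readings of the cycle and can be chosen freely in $Q$.

*Perturbed solutions.* Let $\delta\le1/100$, let $\xi'\in\xi+\delta\mathbb B$, and let $e$ have size $\delta$. Suppose that a flow interval starts within $\delta$ of a point $\zeta\in K$; for the first interval take $\zeta=\xi$. After a time $t\le4$, the state and the measured state are within $6\delta$ of $\zeta+tf$. In terms of $\tau(\zeta)+t$, therefore:

- flowing is possible up to $3-6\delta$ and impossible beyond $3+6\delta$;
- jumping is possible from $1+6\delta$ on and impossible below $1-6\delta$.

Define the reading of the interval as the final value of $\tau(\zeta)+t$. At the jump the measured state is in $G$, so the next interval starts within $\delta$ of a point of $K\cap\{\tau=0\}$. Take that point as the next $\zeta$.

It follows that every maximal perturbed solution has infinitely many jumps, with readings in $[1-6\delta,3+6\delta]$. Conversely, every sequence in $[1+6\delta,3-6\delta]$ is the sequence of readings of a perturbed solution, once its first term is raised to $\tau(\xi)$ if it is smaller.

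Let $r_k'$ list the last four readings at the end of cycle $k$ of a perturbed solution. For $k=1$, missing entries are taken from $u(\xi)$, as in $r_1$. Let $p_k'$ be the value of $p$ just after cycle $k$, with $p'_0=p(\xi')$. A cycle has at most four intervals. Hence at its end the measured $(u,\tau)$ is $r_k'+O(\delta)$ and the measured $p$ is $\hat p'_{k-1}+O(\delta)$. This gives

$$
p_k'=\big(\Phi(\operatorname{sat}r_k')\,\hat p'_{k-1}\big)^m+O(m\delta). \tag{7}
$$

*Robustness of the system.* Given one of the two solutions, we construct the other so that, for every $k\ge1$,

$$
\Phi(\operatorname{sat}r_k')\,\hat p'_{k-1}=\Phi(r_k)\,p_{k-1}+O(\delta). \tag{8}
$$

For (O), the perturbed solution is given. In the first cycle, let the nominal readings be the saturated perturbed ones; then (8) holds for $k=1$. For $k\ge2$, Lemma 3.3 provides $r_k\in Q$ with

$$
\Phi(r_k)=\Phi(\operatorname{sat}r_k')\,\hat p'_{k-1}\,p_{k-1}^{-1},\qquad
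\|r_k-\operatorname{sat}r'_k\|\le c_0\|\hat p'_{k-1}-p_{k-1}\| .
$$

For (I), the nominal solution is given. In the first cycle, project its readings onto $[1+6\delta,3-6\delta]$, raising the first to $\tau(\xi)$ if necessary. Each reading changes by at most $6\delta$, so (8) holds for $k=1$. For $k\ge2$, Lemma 3.3 provides $\tilde r_k\in Q$ with

$$
\Phi(\tilde r_k)=\Phi(r_k)\,p_{k-1}\,(\hat p'_{k-1})^{-1},\qquad
\|\tilde r_k-r_k\|\le c_0\|\hat p'_{k-1}-p_{k-1}\| .
$$

Let $r_k'$ be the projection of $\tilde r_k$ onto $[1+6\delta,3-6\delta]^4$.

In both cases (8) holds with an absolute constant, whatever the error left by the previous cycle. By (6)–(8), $p_k'-p_k=O(m\delta)$ uniformly in $k$. It follows that $r_k'-r_k=O(m\delta)$ uniformly in $k$. So the lengths of corresponding flow intervals differ by $O(m\delta)$, and so do the states after equal times in those intervals. Lemma 2.3, with $\eta=O(m\delta)$ and $M=2$, proves (a).

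*Robustness of the implementations.* Suppose that (O) holds for $\mathcal H^I$ with some $\delta>0$, and put $N=\lfloor J/4\rfloor$. For $a\in S^3$, let $x_a$ be the maximal solution to $\mathcal H^I$ from $(0,0,(1,1,1),a)$. It solves $\mathcal H_m$, so it defines functions

$$
r_k:S^3\to Q,\qquad p_k:S^3\to S^3
$$

that satisfy (6), with $p_0(a)=a$. These functions need not be continuous.

If $\|a-b\|\le\delta$, then (O) with $e=0$ says that $x_b$ is $(T,J,\varepsilon)$-close to $x_a$ or to a truncation of it. For $j\le J$, the $j$-th flow interval starts no later than $3j\le T$, and $u$ and $p$ are constant on it. The entries of $r_k$ are stored in $u$ on the intervals $4k-1$ and $4k$. Hence, for $k\le N$,

$$
\|a-b\|\le\delta\ \Longrightarrow\ \|p_k(a)-p_k(b)\|<\varepsilon,\quad \|r_k(a)-r_k(b)\|<2\varepsilon. \tag{9}
$$

We replace these functions by Lipschitz ones. Let $\{a_i\}$ be a maximal $\delta/2$-separated subset of $S^3$, and put

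$$
\chi_i(a)=\max\{0,\delta-\|a-a_i\|\},\qquad \psi_i=\chi_i\Big/\sum_l\chi_l .
$$

The denominator is at least $\delta/2$. By comparison of volumes in $\mathbb R^4$, at most $5^4$ of the $a_i$ lie within $\delta$ of any point. So each $\psi_i$ has Lipschitz constant $O(1/\delta)$. Define

$$
R_k=\sum_i\psi_i\,r_k(a_i),\qquad \tilde P_k=\sum_i\psi_i\,p_k(a_i),\qquad P_k=\tilde P_k/\|\tilde P_k\| .
$$

Since $Q$ is convex, $R_k$ takes values in $Q$. By (9), $\|\tilde P_k-p_k\|\le\varepsilon$ at every point. So $P_k$ is well defined, and

$$
\|R_k-r_k\|\le2\varepsilon,\qquad \|P_k-p_k\|\le2\varepsilon. \tag{10}
$$

Because $\sum_i d\psi_i=0$, at almost every $a$ we have

$$
d\tilde P_k(a)=\sum_i\big(p_k(a_i)-p_k(a)\big)\,d\psi_i(a).
$$

Together with (9), this gives $\|dP_k\|=O(\varepsilon/\delta)$. The degree of a Lipschitz self-map of $S^3$ is the mean of its Jacobian determinant. Therefore

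$$
|\deg P_N|\le(c\,\varepsilon/\delta)^3. \tag{11}
$$

We now compute this degree. By (6) and (10),

$$
\big\|P_k-(\Phi(R_k)P_{k-1})^m\big\|=O(m\varepsilon).
$$

This is less than $2$ when $\varepsilon\le1/(cm)$ and $c$ is large. The two maps are then nowhere antipodal, so they are homotopic. Since $Q$ is convex, $\Phi\circ R_k$ is homotopic to a constant. Multiplication by a fixed unit quaternion has degree $1$, and $p\mapsto p^m$ has degree $m$. Hence $\deg P_k=m\deg P_{k-1}$.

By (10), $P_0$ is homotopic to the identity, so $\deg P_N=m^N$. Now (11) gives $\delta\le c\varepsilon m^{-N/3}$, which is (b). $\Box$

The proof of (b) perturbs only the initial state. It also uses nothing about $\mathcal H^I$ except that it assigns one solution of $\mathcal H_m$ to each initial point. The bound therefore holds for every deterministic rule that selects jump times, including rules with extra clocks, unlimited memory or look-ahead.

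The order $1/J$ in (a) is best possible, and is due to the timer alone. The perturbation $e_2=-\delta f$ delays the earliest possible $J$-th jump from $\tau=0$ by at least $J\delta$.

## 4. Strong robustness on invariant sets

### 4.1. Jumping-first and flowing-first implementations

The following assumptions are in force in this subsection.

- The sets $\mathcal C,\mathcal D$ are closed, and $f,g$ are locally Lipschitz.
- The set $K\subset\mathcal C\cup\mathcal D$ is compact, and all maximal solutions to $\mathcal H$ from $K$ are complete and stay in $K$.
- The system $\mathcal H^I$ is $\mathcal H^{\mathcal D}$ or $\mathcal H^{\mathcal C}$, and it is an implementation of $\mathcal H$.

On $K+\mathbb B$, let $\ell$ be a Lipschitz constant of $f$, let $L\ge1$ be one of $g$, and let $M=1+\max\|f\|$. Write $\delta_{\rm s}(T,J,\varepsilon)$ for the strong margin of $\mathcal H$ on $K$. Invariance allows strong robustness to be applied anew after each jump, so we first treat a single flow interval.

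**Lemma 4.1** *Let $x$ be the maximal solution to $\mathcal H^I$ from $\xi\in K$, with first flow interval of length $d\in[0,\infty]$. Let $e$ have size $\eta>0$, and let $y$ be a solution to $\mathcal H^I_e$ from $\xi+\eta\mathbb B$ with first flow interval $[0,d']$. Suppose that $\varepsilon\le1$ and $2\eta<\delta_{\rm s}(d'+1,1,\varepsilon)$. Then $d'<d+\varepsilon$. If $y$ jumps at $(d',0)$, then also $d'>d-\varepsilon$.*

**Proof.** The nominal and perturbed flow equations have unique solutions, because $f$ is locally Lipschitz.

The arc $y$ solves $\mathcal H_e$. Applying (O) to a maximal extension of it gives a solution to $\mathcal H$ from $\xi$ that flows for longer than $d'-\varepsilon$. If $y$ jumps, that solution jumps before $d'+\varepsilon$. For $\mathcal H^{\mathcal C}$, every flow of $\mathcal H$ from $\xi$ is a truncation of $x$, so the first inequality follows. For $\mathcal H^{\mathcal D}$, no solution to $\mathcal H$ from $\xi$ jumps before $d$, so the second follows. The other two cases use (I).

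Let $\mathcal H^I=\mathcal H^{\mathcal D}$, and suppose that $d'\ge d+\varepsilon$. Since $x$ is complete, it jumps at time $d$. By (I), a solution to $\mathcal H_e$ from $y(0,0)$ makes its first jump at a time $s<d+\varepsilon\le d'$. It agrees with $y$ until then, so $y(s,0)+e_1(s,0)\in\mathcal D$. This contradicts the flow condition of $\mathcal H^{\mathcal D}_e$ on $[0,d')$.

Let $\mathcal H^I=\mathcal H^{\mathcal C}$, and suppose that $y$ jumps at $d'\le d-\varepsilon$. The measured state at the jump is not in $\mathcal C^*$, hence not in $\operatorname{int}\mathcal C$. Change $e_1$ at the single point $(d',0)$, by at most $\eta$, so that this measured state lies outside $\mathcal C$. The new perturbation has size $2\eta$ and gives the same solution of the flow equation from $y(0,0)$. Under it, no solution from $y(0,0)$ has a first flow interval longer than $d'$. Since $(d'+\varepsilon,0)\in\operatorname{dom}x$, this contradicts (I). $\Box$

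**Proposition 4.2** *Under the assumptions of this subsection, the following hold.*

*(a) If $\mathcal H$ is strongly robust on $K$, then $\mathcal H^I$ is robust on $K$.*

*(b) If $\delta_{\rm s}(T,J,\varepsilon)\ge\varepsilon/(L(1+T+J))$ for all $T$, $J$ and $\varepsilon\le1$, then, for the same values,*

$$
\delta_{\rm r}(\mathcal H^I,K;T,J,\varepsilon)\ \ge\ \varepsilon\,e^{-(2\ell+1)T}\big(7(M+3)^2L^2\big)^{-(J+1)} .
$$

**Proof.** We may take $\varepsilon\le1$. Put $\lambda=2\ell+1$. Let $x$ be the maximal solution to $\mathcal H^I$ from $\xi\in K$, with interval lengths $d_j$. Let $e$ have size $\delta$. Let $y$ be a solution to $\mathcal H^I_e$ from $\xi+\delta\mathbb B$, with compact domain contained in $[0,T]\times\{0,\dots,J\}$ and interval lengths $d'_0,\dots,d'_k$. Suppose that positive numbers $\eta_j,\varepsilon_j$ satisfy

$$
\begin{gathered}
\eta_0=\delta,\qquad \eta_{j+1}=(M+3)L\varepsilon_j,\qquad (J+2+M)\varepsilon_k<\varepsilon,\\
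\eta_je^{\lambda d'_j}\le\varepsilon_j,\qquad 2\eta_j<\delta_{\rm s}(d'_j+1,1,\varepsilon_j)\qquad(j\le k).
\end{gathered} \tag{12}
$$

Both sequences are then increasing.

We show by induction that the $j$-th intervals of $x$ and $y$ start at states within $\eta_j$ of each other. Assume this for $j$. Since $x$ stays in $K$, Lemma 4.1 applies to the tails of $x$ and $y$. It gives $d_j'<d_j+\varepsilon_j$, and $|d_j'-d_j|<\varepsilon_j$ if $j<k$.

After a time $t\le\min\{d_j,d_j'\}$ in these intervals, Grönwall's inequality bounds the distance between the states by $\eta_je^{\lambda t}\le\varepsilon_j$. A further flow of duration at most $\varepsilon_j$ adds at most $M\varepsilon_j$. All states involved, including the measured ones, thus remain within $(M+2)\varepsilon_j<1$ of $K$, where the constants are valid. If $j<k$, both arcs jump, and their distance afterwards is at most

$$
L\big((M+1)\varepsilon_j+\delta\big)+\delta\le\eta_{j+1}.
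$$

This completes the induction. Truncate the $k$-th interval of $x$ at length $\min\{d_k,d_k'\}$. By Lemma 2.3 with $\eta=\varepsilon_k$, the truncation is $(T,J,\varepsilon)$-close to $y$.

If (12) can be met for every such $y$ with the same $\delta$, then (O) holds. Indeed, a maximal perturbed solution then stays in $K+\mathbb B$ while $t\le T$ and $j\le J$. Its restriction to that range therefore has compact domain, and the argument applies to the restriction.

For (a), put $\varepsilon_J=\varepsilon/(J+3+M)$ and work downwards. Choose $\eta_j>0$ so that the second line of (12) holds with $T$ in place of $d_j'$, and put $\varepsilon_{j-1}=\eta_j/((M+3)L)$. Since $\delta_{\rm s}$ is nonincreasing in $T$, the number $\delta=\eta_0$ works for every $y$.

For (b), let $\delta$ be the claimed bound and put $\varepsilon_j=7Le^{\lambda d'_j}\eta_j$. Since $\sum_jd_j'\le T$,

$$
\varepsilon_k\le\delta\,e^{\lambda T}\big(7(M+3)L^2\big)^{J+1}=\varepsilon\,(M+3)^{-(J+1)}<\frac{\varepsilon}{J+2+M}.
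$$

Also $3+d_j'\le3e^{\lambda d_j'}$, so $\delta_{\rm s}(d_j'+1,1,\varepsilon_j)\ge7\eta_j/3>2\eta_j$. Thus (12) holds. $\Box$

Only (O) is claimed for the implementations. Under discontinuous noise their solutions may end early; see [11] for existence of solutions in the presence of inputs.

### 4.2. Relationship with the lower bound

By Theorem 3.4(a), the system $\mathcal H_m$ satisfies the hypothesis of Proposition 4.2(b) with $M=2$, $\ell=0$ and $L=cm$. The two estimates combine as follows.

**Corollary 4.3** *There is an absolute constant $c$ such that, for $m\ge2$, $\varepsilon\le1/(cm)$ and all $J$,*

$$
\varepsilon\,(cm)^{-2(J+1)}\ \le\ \sup_{\mathcal H^I}\ \delta_{\rm r}(\mathcal H^I,K;3J,J,\varepsilon)\ \le\ c\,\varepsilon\,m^{-\lfloor J/4\rfloor/3},
$$

*where the supremum is over all implementations of $\mathcal H_m$. The left inequality holds already for the jumping-first and for the flowing-first implementation.*

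So, as $J$ grows, the best implementation amplifies errors by a factor $L^{\Theta(J)}$, while the solution set amplifies them by $O(LJ)$. The factor $L^{-2(J+1)}$ in Proposition 4.2(b) cannot be replaced by $L^{-o(J)}$, even if the implementation may be chosen freely.

## 5. Conclusions

Strong robustness on a set of initial points does not ensure that a robust implementation exists. On a compact forward invariant set, with locally Lipschitz data, it does make the jumping-first and flowing-first implementations robust. The margin may still be lost at an exponential rate. For $\mathcal H_2$ and a small tolerance $\varepsilon$, perturbations of size $\delta\ll\varepsilon$ leave the solution set within tolerance for a number of jumps of order $\varepsilon/\delta$. No implementation can guarantee this for more than $O(\log(\varepsilon/\delta))$ jumps. A margin computed for a nondeterministic model can therefore greatly overstate the margin of every device that runs it.

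The lower bound concerns the worst initial point, and the jump map of the example is only Lipschitz. We have not determined the best constant in the exponent, or whether the same gap occurs with a smooth jump map.

## Appendix A. Solutions and closeness

We use the conventions of [1]. A *hybrid arc* $y$ is defined on a finite or infinite union of sets $I_j\times\{j\}$. The *flow intervals* $I_j$ are consecutive, start at $0$, and may be single points. All are compact, except possibly the last. On each of them $y$ is locally absolutely continuous.

An arc is a *solution* to (2) if its initial measured state is in $\mathcal C\cup\mathcal D$ and the following hold.

- On each $I_j$, the flow equation holds almost everywhere, and the measured state is in $\mathcal C$ for every $t\in[\min I_j,\sup I_j)$.
- Whenever $(t,j)$ and $(t,j+1)$ are in the domain, the measured state at $(t,j)$ is in $\mathcal D$ and the jump equation holds, with $e$ evaluated at $(t,j)$.

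Solutions to (1) correspond to $e=0$. A *truncation* is a restriction to an initial part of the domain. A solution is *maximal* if it has no proper extension, and *complete* if its domain is unbounded. Every solution extends to a maximal one. A system is *forward complete* from $K$ if all its maximal solutions from $K$ are complete.

Arcs $x$ and $y$ are $(T,J,\varepsilon)$-*close* if each $(t,j)\in\operatorname{dom}x$ with $t\le T$ and $j\le J$ has a partner $(s,j)\in\operatorname{dom}y$ with $|t-s|<\varepsilon$ and $\|x(t,j)-y(s,j)\|<\varepsilon$, and the same holds with $x$ and $y$ exchanged.

## Appendix B. Proof of Lemma 3.3

Say that a map $F:A\to S^3$ has the *lifting property* if there is a constant $C$ such that, for all $\omega\in A$ and $b\in S^3$, some $\omega'\in A$ satisfies $F(\omega')=b$ and $\|\omega'-\omega\|\le C\|b-F(\omega)\|$. We first verify this property for the suspension of the Hopf map. We then cut a hole in its domain in a way that preserves the property and leaves a cube.

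*The suspended Hopf map.* For a quaternion $z\neq0$ put $h(z)=z\,\mathrm i\,\bar z/\|z\|$, and put $h(0)=0$. The map $h$ preserves norms and is onto the imaginary quaternions. It is smooth away from $0$ and positively homogeneous of degree one, so it is Lipschitz.

Given $z$ and an imaginary quaternion $b$, there is $z'$ with

$$
h(z')=b,\qquad \|z'-z\|\le\|b-h(z)\|. \tag{B.1}
$$

If $z=0$ or $b=0$, any preimage of $b$ works. Otherwise let $\alpha\in[0,\pi]$ be the angle between $h(z)$ and $b$. Choose a unit quaternion $\nu$, with real part $\cos(\alpha/2)$, such that $\nu h(z)\bar\nu$ is a positive multiple of $b$. Then $z'=(\|b\|/\|z\|)\,\nu z$ satisfies $h(z')=b$ and makes the angle $\alpha/2$ with $z$. The law of cosines gives (B.1).

On $S^4=\{(z,s)\in\mathbb R^4\times\mathbb R:\|z\|^2+s^2=1\}$ define

$$
\Sigma(z,s)=s+h(z)\in S^3 .
$$

This map is Lipschitz. Applying (B.1) to the imaginary part of the target shows that it has the lifting property with $C=1$. It is also constant along the orbits $t\mapsto(ze^{\mathrm it},s)$, which have speed at most $1$.

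*Removing a diamond.* Write points of $S^4$ as $(\omega_0,\dots,\omega_4)$, where $\omega_0$ and $\omega_1$ are the coefficients of $1$ and $\mathrm i$ in $z$. Use the stereographic coordinates

$$
a=(\omega_1,\dots,\omega_4)/(1+\omega_0).
$$

In them, the orbits are integral curves of a smooth vector field $W$ with $W(0)=(1/2,0,0,0)$. Choose $\gamma>0$ such that

$$
W_1-|W_2|-|W_3|-|W_4|\ge1/4\qquad\text{on }\{\|a\|_1\le\gamma\}.
$$

Let $\Omega$ be $S^4$ with the open diamond $\{\|a\|_1<\gamma\}$ removed. Let $\theta=\gamma-\|a\|_1$ in the diamond and $\theta=0$ on $\Omega$. The function $\theta$ is Lipschitz on $S^4$.

Take $\omega\in\Omega$ and $b\in S^3$, and let $\omega'\in S^4$ be given by the lifting property of $\Sigma$. If $\omega'$ is in the diamond, follow its orbit forwards when $a_1\ge0$ and backwards when $a_1<0$. In the diamond, $|a_1|$ then increases at rate $W_1$, so $\|a\|_1$ increases at rate at least $1/4$. The orbit reaches $\Omega$ within time

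$$
4\theta(\omega')=4\big(\theta(\omega')-\theta(\omega)\big)=O(\|\omega'-\omega\|),
$$

and $\Sigma$ equals $b$ along the way. Hence the restriction of $\Sigma$ to $\Omega$ has the lifting property.

*The remainder is a cube.* In the opposite stereographic chart, $a'=a/\|a\|^2$, the set $\Omega$ becomes

$$
\Omega'=\{a'\in\mathbb R^4:\ \gamma\|a'\|^2\le\|a'\|_1\}.
$$

This set is compact, so the chart is bi-Lipschitz on $\Omega$. The map

$$
u\mapsto\frac{\|u\|_\infty\|u\|_1}{\gamma\|u\|^2}\,u,\qquad 0\mapsto0,
$$

takes $[-1,1]^4$ onto $\Omega'$. Both it and its inverse multiply a vector by a positive Lipschitz function of its direction, so it is bi-Lipschitz. After a translation we obtain a bi-Lipschitz map $\Psi$ from $Q$ onto $\Omega$. The map $\Phi=\Sigma\circ\Psi$ is Lipschitz and has the lifting property. $\Box$
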